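\documentclass[conference,10pt]{IEEEtran}
\usepackage{framed}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{definition}{{\bf Definition}}
\newtheorem{fact}{{\bf Fact}}

\newcommand{\ind}{\mathrel{\perp\mkern-9mu\perp}}
\newcommand{\pa}[1]{\mathrm{Pa}_{#1}}
\newcommand{\fa}[1]{\mathrm{Fa}_{#1}}
\newcommand{\nd}[1]{\mathrm{NonDes}_{#1}}
\newcommand{\an}[1]{\mathrm{an}(#1)}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\Ft}{\mathbb{F}_2}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Uncertainty Networks with Feedback:\\
When Independence Determines Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Talak, Karaman, and Modiano showed that, on a directed acyclic graph, three
properties of a joint uncertainty set are equivalent: factorization, local
independence, and global independence. We drop the assumption of acyclicity
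and find all directed graphs on which this equivalence holds. They are the
graphs in which every strongly connected component meets two conditions: its
families have a join tree, and any two of its inputs with no common child in
the component are d-separated by the other inputs. The criterion can be tested
in polynomial time and does not depend on the domains of the variables. On
every other graph there is a counterexample with binary variables, and no list
of conditional independence statements describes the sets that factorize. We
also find all graphs on which independence guarantees a representation by
uniquely solvable equations. Finally, for finite-valued random variables, we
give necessary and sufficient conditions on a cyclic graph for the global
Markov property to imply factorization.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A graphical model can be read in two ways. It is a recipe for building a joint
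model from small pieces, one for each node. It is also a list of conditional
independence statements. Inference algorithms work with the pieces, whereas a
modeler usually argues about independence. Bayesian networks owe much of their
usefulness to the fact that the two readings agree~\cite{ldll}.

Talak, Karaman, and Modiano~\cite{tkm} established this agreement for
uncertainty variables, which are described by sets of possible values in place
of distributions. Their main result~\cite[Theorem~4]{tkm} says that a joint
uncertainty set factorizes over a directed acyclic graph (DAG) exactly when it
has the local independence properties, and exactly when it has the global
ones.

Many systems with bounded uncertainty are not acyclic. At a steady state, a
plant and its controller constrain each other, and so do neighboring robots in
a formation. On which graphs with feedback do the two readings still agree?
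Where they disagree, could a better list of independence statements restore
the agreement? This paper answers both questions for every directed graph.

\subsection{Contribution}
We extend Bayesian uncertainty networks, and their local independence
properties, to arbitrary directed graphs. On a DAG both notions reduce to
those of~\cite{tkm}. We then introduce the \emph{loop-decomposable} graphs.
This class contains all DAGs. It also contains feedback systems whose
independences are those of no DAG.

Our main result, Theorem~\ref{thm:main}, shows that factorization, local
independence, and global independence are equivalent if and only if the graph
is loop-decomposable. This holds for any domains with at least two values
each, finite or infinite. Thus \cite[Theorem~4]{tkm} extends to this class and
to no other graph. Most of the work goes into necessity, for which we build a
binary counterexample on every graph outside the class.

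On a DAG, every network is also the solution set of a system of equations
with one disturbance per node. Theorem~\ref{thm:wp} shows that this
representation is more fragile. It survives only when some acyclic subgraph
has the same d-separations as the whole graph.

Our constructions apply to random variables as well. Theorem~\ref{thm:prob}
determines the graphs on which the global Markov property implies the
factorization of Spirtes~\cite{spirtes}, with and without positivity, and those
on which it implies the factorization of Koster~\cite{koster} and of Forr\'e
and Mooij~\cite{fm}.

\subsection{Related Works}
Conditional independence of uncertainty variables is known as variation
independence in statistics~\cite{dawid} and as embedded multivalued dependency
in database theory~\cite{fagin}. On DAGs, the equivalence of the local and
global properties holds for every semigraphoid~\cite{vp,ldll}, and Fritz and
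Klingler~\cite{fk} give a categorical version of the d-separation criterion.

Beeri, Fagin, Maier, and Yannakakis~\cite{bfmy} showed that a join dependency
is equivalent to a set of multivalued dependencies exactly when its hypergraph
has a join tree. With unrestricted domains, this settles our question for
strongly connected graphs. The analogue for undirected probabilistic models is
chordality~\cite{moussouris,gms}. A general directed graph imposes
factorizations on many overlapping marginals at once. A join tree is then no
longer sufficient, and a counterexample has to respect the independences of
all these marginals.

Spirtes~\cite{spirtes} observed that, on a cyclic graph, factorization of a
density implies the global Markov property, but not conversely. For a weaker
factorization, over complete sets of moral graphs, the converse holds for
positive densities~\cite{koster} and on graphs with a perfect elimination
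order~\cite[Section~3.6]{fm}. The latter is the closest earlier result that we
know of. It gives a sufficient condition, and~\cite{fm} has a counterexample on
the directed four-cycle. Other work asks which independences follow from
cyclic equations~\cite{pd,neal,fm,fgv}. Theorem~\ref{thm:wp} concerns the
opposite direction.

We borrow two proof ideas. Independence is derived from factorization by the
moralization argument of~\cite{ldll}. Lemma~\ref{lem:wire} adapts the parity
construction of Geiger and Pearl~\cite{gp} to graphs with cycles.

\subsection{Notations}
\label{sec:notations}
Throughout, $G=(V,E)$ is a finite directed graph without self-loops. It may
contain both $i\to j$ and $j\to i$. Two nodes are \emph{linked} if an edge
joins them in either direction. The \emph{family} of a node $i$ with parent
set $\pa{i}$ is $\fa{i}=\{i\}\cup\pa{i}$. We write $\an{T}$ for $T$ together
with its ancestors, and call $W$ \emph{ancestral} if $\an{W}=W$.

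The \emph{moral graph} $M(W)$ of an ancestral set $W$ is the undirected graph
on $W$ in which two nodes are adjacent if they lie in $\fa{i}$ for some
$i\in W$. For disjoint $A,B,C$, we say that $C$ \emph{d-separates} $A$ and $B$
if it separates them in $M(\an{A\cup B\cup C})$. This agrees with the
definition by blocked paths~\cite{ldll,spirtes}. In an undirected graph, a set
of pairwise adjacent nodes is \emph{complete}, and a \emph{hole} is a chordless
cycle with at least four nodes.

A \emph{component} of $G$ always means a strongly connected component. The
\emph{families of} a component $S$ are the sets $\fa{i}$, $i\in S$. We put
\begin{align*}
F_S&=\textstyle\bigcup_{i\in S}\fa{i}, & I_S&=F_S\setminus S,\\
N_S&=\an{S}\setminus S=\an{I_S}, & M_S&=M(\an{S}),
\end{align*}
and call the nodes of $I_S$ the \emph{inputs} of $S$. No node of $N_S$ has a
parent in $S$, so the neighbors of $S$ in $M_S$ are exactly its inputs. The
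nodes outside $F_S$ that are not descendants of $S$ form the set $\nd{S}$.

Node $i$ carries an uncertainty variable $X_i$ with domain $D_i$. We assume
that $D_i$ has at least two elements, and name two of them $0$ and $1$. The
joint uncertainty set is a nonempty set $U\subset D_V=\prod_i D_i$, and $U_A$
is its projection on the coordinates in $A$. For disjoint $A,B,C$, we write
$X_A\ind X_B\mid X_C$ if, whenever $x,x'\in U$ agree on $C$, the
\emph{mixed point} $(x_{A\cup C},x'_B)$ lies in $U_{A\cup B\cup C}$. This
restates the definition in~\cite{tkm}. Finally, $\Ft$ is the field with two
elements and $\one_Y$ is the indicator vector of $Y$.

\subsection{Organization}
Section~\ref{sec:nets} introduces networks with feedback and loop-decomposable
graphs. Section~\ref{sec:indep} contains the main theorem.
Section~\ref{sec:wp} treats systems of equations, Section~\ref{sec:prob}
treats random variables, and Section~\ref{sec:conc} concludes. The longer
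proofs are in the Appendix.

\section{Uncertainty Networks with Feedback}
\label{sec:nets}

In a Bayesian uncertainty network, each node restricts its own value given the
values of its parents, and no node rules out a configuration of the nodes
upstream of it. Both features make sense in the presence of cycles. The
following definition is the set analogue of the factorization
in~\cite{spirtes}.

\begin{framed}
\begin{definition}
\label{def:net}
The set $U$ is an \emph{uncertainty network} on $G$, or briefly a
\emph{network}, if there are maps $P_i:D_{\pa{i}}\to 2^{D_i}$ such that
\begin{equation}
\label{eq:net}
U_W=\{x_W\mid x_i\in P_i(x_{\pa{i}})~~\forall\, i\in W\}
\end{equation}
for every ancestral set $W$.
\end{definition}
\end{framed}

On a DAG, these are the Bayesian uncertainty networks of~\cite{tkm} with
always definite maps, that is, maps with no empty values. Indeed, such maps
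give~\eqref{eq:net}, because a solution on $W$ can be extended one node at a
time. Conversely, suppose that~\eqref{eq:net} holds. The initial segments of a
topological order are ancestral, so a solution on such a segment never leads
to an empty value of the next map. We can therefore replace all empty values
of $P_i$ by $D_i$ without changing the solutions.

Whether $U$ is a network can be read off from its projections on the families.

\begin{framed}
\begin{lemma}
\label{lem:join}
$U$ is a network if and only if, for every ancestral $W$, each $x_W$ with
$x_{\fa{i}}\in U_{\fa{i}}$ for all $i\in W$ lies in $U_W$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
In a network, $x_{\fa{i}}\in U_{\fa{i}}$ implies $x_i\in P_i(x_{\pa{i}})$.
For the converse, take
$P_i(x_{\pa{i}})=\{x_i\mid x_{\fa{i}}\in U_{\fa{i}}\}$.
\end{IEEEproof}

\subsection{Loop-Decomposable Graphs}
A \emph{join tree} of a finite collection $\Rs$ of finite sets is a tree whose
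vertices are the members of $\Rs$, such that the members containing any given
element form a subtree. The \emph{graph of} $\Rs$ joins two elements when some
member contains both. We use the following classical result.

\begin{framed}
\begin{fact}[\cite{bfmy}]
\label{fact:bfmy}
$\Rs$ has a join tree if and only if its graph has no hole and every complete
set of its graph is contained in a member of $\Rs$.
\end{fact}
\end{framed}

Our criterion concerns the families of a component. We state it for slightly
more general collections, which are needed in Section~\ref{sec:prob}.

\begin{framed}
\begin{definition}
\label{def:dec}
A \emph{scope system} of a component $S$ is a collection $\Rs$ of subsets of
$F_S$, each complete in $M_S$, that includes the families of $S$. It is
\emph{decomposable} if

\noindent (D1)~$\Rs$ has a join tree, and

\noindent (D2)~any two inputs $a,b$ of $S$ that lie in no common member of
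$\Rs$ are d-separated by $I_S\setminus\{a,b\}$.

\noindent The graph $G$ is \emph{loop-decomposable} if the families of each
component form a decomposable scope system.
\end{definition}
\end{framed}

Loop-decomposability can be tested in polynomial time: (D1) by the algorithm
of~\cite{ty}, and (D2) by one graph search for each pair of inputs. Here are
four examples.

\noindent (1)~\textbf{DAGs}: Each component has a single family, which contains
all its inputs. So every DAG is loop-decomposable.

\noindent (2)~\textbf{Plant and controller}: The graph
\begin{equation}
\label{eq:loop}
a\to u\rightleftarrows v\leftarrow b
\end{equation}
is loop-decomposable. Only the pair $a,b$ can be d-separated, and it is
d-separated both by $\emptyset$ and by $\{u,v\}$. No DAG on these nodes has
this pattern, since the first separation would force $a\to u\leftarrow b$,
which excludes the second.

\noindent (3)~\textbf{Tree formations}: Take any undirected tree, direct each
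edge both ways, and give each node its own parentless input. The tree itself
is a join tree of the families, and the inputs are isolated in $M(N_S)$. This
graph is loop-decomposable.

\noindent (4)~\textbf{Two failures}: A directed cycle of length at least three
violates (D1). Adding a common cause $a\leftarrow c\to b$ to~\eqref{eq:loop}
violates (D2), although the loop and its families are unchanged.

\section{Conditional Independence Properties}
\label{sec:indep}

On a cycle, a node need not be independent of its non-descendants given its
parents~\cite{spirtes}. We therefore state the local properties for
components, and add statements that split a component along the overlaps of
its families.

\begin{framed}
\begin{definition}
\label{def:local}
$U$ has the \emph{local independence properties} if the following hold for
every component $S$.

\noindent (L1)~$X_S\ind X_{\nd{S}}\mid X_{I_S}$.

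\noindent (L2)~Let $C=\fa{i}\cap\fa{j}$ for distinct $i,j\in S$, and let
$\Gamma$ be a connected component of $M_S-C$. Then
\[
X_{F_S\cap\Gamma}\ind X_{F_S\setminus(\Gamma\cup C)}\mid X_C .
\]
\end{definition}
\end{framed}

These are $O(|V|^3)$ statements. On a DAG, (L2) is void and (L1) is the local
property of~\cite{tkm}. The global properties need no change.

\begin{framed}
\begin{definition}
\label{def:global}
$U$ has the \emph{global independence properties} if $X_A\ind X_B\mid X_C$
whenever $C$ d-separates $A$ and $B$.
\end{definition}
\end{framed}

We can now state the main result.

\begin{framed}
\begin{theorem}
\label{thm:main}
Fix a directed graph $G$ and domains with at least two values each. Consider
the following statements about a nonempty set $U\subset D_V$.

\noindent (1)~$U$ is an uncertainty network on $G$.

\noindent (2)~$U$ has the local independence properties.

\noindent (3)~$U$ has the global independence properties.

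\noindent Then (1) implies (3), and (3) implies (2). Moreover, the following
are equivalent.

\noindent (a)~$G$ is loop-decomposable.

\noindent (b)~Statements (1), (2), and (3) are equivalent for every $U$.

\noindent (c)~Some list of conditional independence statements is satisfied by
the networks on $G$ and by no other set.

\noindent If $G$ is not loop-decomposable, then some $U\subset\{0,1\}^V$
satisfies (3) but not (1).
\end{theorem}
\end{framed}
\begin{IEEEproof}
Appendix~\ref{app:suff} proves that (1) implies (3), that (3) implies (2), and
that (a) implies (b). It is immediate that (b) implies (c).
Appendix~\ref{app:nec} constructs the binary set and shows that (c) implies
(a).
\end{IEEEproof}

To see how a counterexample works, take~\eqref{eq:loop} with the common cause
$a\leftarrow c\to b$. Let $U$ consist of the six binary points with
\[
x_c=x_a,\qquad x_u=x_v,\qquad x_u=0\ \Rightarrow\ x_a=x_b .
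\]
Every d-separation of this graph has $a$ alone on one side, given a set
containing $c$, or $c$ alone on one side, given a set containing $a$. Since
$x_c=x_a$, the set $U$ has the global properties. Now consider the point with
$x_b=1$ and all other coordinates $0$. It agrees with a point of $U$ on each
family, but it is not in $U$. By Lemma~\ref{lem:join}, $U$ is not a network.
The loop would have to compare two inputs that none of its nodes sees
together.

\section{Well-Posed Systems}
\label{sec:wp}

A feedback system is often specified by equations $x_i=f_i(x_{\pa{i}})$, where
$f_i$ depends on an unknown disturbance at node $i$. We now ask when a network
can be written in this way.

\begin{framed}
\begin{definition}
A \emph{system} on $G$ gives each node $i$ a nonempty set $\Phi_i$ of functions
$D_{\pa{i}}\to D_i$. It is \emph{well-posed} if, for every choice
$f\in\prod_i\Phi_i$, the equations $x_i=f_i(x_{\pa{i}})$, $i\in V$, have
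exactly one solution. It then \emph{generates} the set of all these solutions.
It is \emph{ancestrally well-posed} if its restriction to each ancestral set
is well-posed.
\end{definition}
\end{framed}

These are the set versions of the solvability assumptions in~\cite{pd}
and~\cite{fm}, respectively.

\begin{framed}
\begin{theorem}
\label{thm:wp}
For a directed graph $G$, and domains with at least two values each, the
following are equivalent.

\noindent (a)~Some acyclic subgraph $G'=(V,E')$ of $G$ has the same
d-separations as $G$.

\noindent (b)~A set has the global independence properties if and only if an
ancestrally well-posed system generates it.

\noindent (c)~Every network on $G$ is generated by a well-posed system.
\end{theorem}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{app:wp}.
\end{IEEEproof}

On the graph~\eqref{eq:loop}, for example, independence characterizes the
networks, but some networks come from no well-posed system. Set maps and
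equations have the same expressive power on a DAG, and they can differ once
there is feedback.

\section{Relation with Random Variables}
\label{sec:prob}

In this section, $p$ ranges over the joint distributions of random variables
$\bar X_V$ with arbitrary finite domains. We call $p$ \emph{globally Markov} if
every d-separation gives a probabilistic conditional independence.

We say that $p$ \emph{factorizes over families} if, for every ancestral $W$,
the marginal $p(x_W)$ is a product of nonnegative functions of the
$x_{\fa{i}}$, $i\in W$~\cite{spirtes}. It \emph{factorizes over complete sets}
if the same holds with functions on the complete sets of
$M(W)$~\cite{koster,fm}. The factors may depend on $W$. Either factorization
implies that $p$ is globally Markov~\cite{spirtes,fm}.

Call $G$ \emph{loop-chordal} if, for every component $S$, the graph $M_S$ has
no hole inside $F_S$, and any two inputs that are not adjacent in $M_S$ are
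d-separated by the other inputs. By Fact~\ref{fact:bfmy}, this says that the
scope system of all complete subsets of $F_S$ is decomposable.

\begin{framed}
\begin{theorem}
\label{thm:prob}
Let $G$ be a directed graph.

\noindent (a)~Every globally Markov $p$ factorizes over families if and only if
$G$ is loop-decomposable.

\noindent (b)~Every globally Markov $p$ factorizes over complete sets if and
only if $G$ is loop-chordal.

\noindent (c)~Every strictly positive, globally Markov $p$ factorizes over
families if and only if, for every component $S$, each subset of $F_S$ that is
complete in $M_S$ lies in $\fa{i}$ for some $i\in\an{S}$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{app:prob}.
\end{IEEEproof}

For directed graphs and finite domains, part (b) replaces the sufficient
condition of~\cite{fm} by an exact one. The implication in part (c) is stated
for all graphs in~\cite[Lemma~3]{spirtes}; part (c) gives its actual range.
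The three conditions are different. The directed triangle satisfies only the
one in (b), and the directed four-cycle satisfies only the one in (c).

\section{Conclusion}
\label{sec:conc}
We determined how far the equivalence of factorization, local independence,
and global independence extends beyond acyclic graphs. It holds on the
loop-decomposable graphs. On every other graph it fails for binary variables,
and no other choice of independence statements restores it. We obtained
similar classifications for well-posed systems and for finite-valued random
variables. The distributions used to prove necessity in
Theorem~\ref{thm:prob}(a) and (b) may need more than two values at some nodes.
We have not determined the corresponding classes for binary random variables.

\appendix

\subsection{Collection of Useful Results}
\label{app:useful}

Let $M$ be an undirected graph on $W$. A \emph{cut} of $M$ is a partition
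$(A,B,C)$ of $W$ with no edge between $A$ and $B$. A subset of $D_W$ is
\emph{Markov for} $M$ if it satisfies $X_A\ind X_B\mid X_C$ for every cut. It
then satisfies this statement whenever $C$ separates $A$ and $B$, because such
a triple extends to a cut with the same $C$. Hence $U$ has the global
properties if and only if $U_W$ is Markov for $M(W)$ for every ancestral $W$.
The same remarks apply to distributions. Being Markov is preserved when we add
edges, or add nodes whose values are constant.

The first lemma shows that, under (D2), the upstream part of the graph cannot
bypass the separators of a join tree.

\begin{framed}
\begin{lemma}
\label{lem:sep}
The members of a decomposable scope system of $S$ can be ordered as
$R_1,\ldots,R_k$ so that the following holds for each $l>1$. Put
$B_l=R_1\cup\cdots\cup R_{l-1}$ and $C_l=R_l\cap B_l$. Then $C_l=R_l\cap R_j$
for some $j<l$, and $C_l$ separates $R_l\setminus C_l$ from
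$B_l\setminus C_l$ in $M_S$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
Order the members so that each $R_l$, $l>1$, has an earlier neighbor $R_j$ in
the join tree. Delete the tree edge between them. Let $F^1$ and $F^2$ be the
unions of the members on the sides of $R_l$ and $R_j$, respectively. The
earlier members form a subtree, so $B_l\subset F^2$. The join tree property
gives $F^1\cap F^2=R_l\cap R_j$, and hence this set equals $C_l$.

Suppose that a path in $M_S-C_l$ joins $F^1$ to $F^2$. Since
$F^1\cup F^2=F_S$, it has a subpath from some $a\in F^1\setminus C_l$ to some
$b\in F^2\setminus C_l$ with no interior node in $F_S$. No member contains both
$a$ and $b$. So no edge of the subpath lies in a family of $S$, and the subpath
is a path in $M(N_S)$. Then $a$ and $b$ are inputs that are not d-separated by
the other inputs, contrary to (D2).
\end{IEEEproof}

The second lemma turns a failure of d-separation into two binary networks.

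\begin{framed}
\begin{lemma}
\label{lem:wire}
Let $a,b\in T\subset V$ be distinct nodes that are not d-separated by
$T_0=T\setminus\{a,b\}$. There is a set $Y\subset\an{T}$, connected in
$M(\an{T})$, with $Y\cap T=\{a,b\}$, and there are linear spaces
$L^1,L^2\subset\Ft^V$ with the following properties. Both are networks on $G$,
both vanish outside $\an{T}$, and
\begin{align*}
\{x\in L^1\mid x_{T_0}=0\}&=\mathrm{span}\{\one_Y\},\\
\{x\in L^2\mid x_{T_0}=0\}&=\mathrm{span}\{\one_Y,\one_{\{b\}}\}.
\end{align*}
\end{lemma}
\end{framed}
\begin{IEEEproof}
Consider walks from $a$ to $b$ inside $\an{T}$ that may use edges of $G$ in
either direction. An interior position is a \emph{collider} if both of its
edges point into it. Call the walk \emph{open} if every interior non-collider
is outside $T$. An open walk exists. To get one, take a path from $a$ to $b$
in $M(\an{T})-T_0$, and replace each step between unlinked nodes by two steps
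through a common child in $\an{T}$.

Let $d(v)$ be the length of a shortest directed path from $v$ to $T$. The
\emph{cost} of a walk is its length plus the sum of $d$ over its colliders.
Take an open walk of least cost. For each collider $c$, fix a shortest directed
path $\tau_c$ from $c$ to $T$, called its \emph{tail}. Only the last node of a
tail is in $T$. We make three observations.

\noindent\textbf{(A)}~\emph{No node of the walk is repeated.} If $a$ or $b$
were repeated, we could cut off an end of the walk. Suppose that $v$ occurs at
two interior positions, and delete the part between them. If the merged
position is a non-collider, then so was one of the old positions. Thus the new
walk is open. It is clearly cheaper, unless the merged position is a collider
and neither old position was one. In that case, the first and last deleted
edges both point out of $v$. The deleted part then begins with a directed walk
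from $v$ to a collider $c$, of some length $\ell$, and has more than $\ell$
edges. Since $d(v)\le\ell+d(c)$, the new walk is cheaper here too.

\noindent\textbf{(B)}~\emph{The tail $\tau_c$ meets the walk only at $c$.}
Suppose that it contains another node $v$ of the walk. By symmetry, let $v$
come after $c$. Replace the part of the walk from $c$ to $v$ by the part of
$\tau_c$ from $c$ to $v$. The nodes of $\tau_c$ before $v$ are outside $T$. If
$v$ is now an interior non-collider, its next edge points out of it, so it was
one before. Thus the new walk is open. The new edges and the possible term
$d(v)$ together cost at most $d(c)$, and we have removed a cost of at least
$d(c)+1$. This contradicts minimality.

\noindent\textbf{(C)}~\emph{The tails are disjoint.} Suppose that $\tau_c$ and
$\tau_{c'}$ share a node $v$, which is off the walk by (B). Replace the part
from $c$ to $c'$ by following $\tau_c$ to $v$ and then $\tau_{c'}$ backwards.
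The walk stays open. The new part costs $d(c)+d(c')-d(v)$, which is less than
the cost of the old part.

The walk and its tails therefore form a subgraph $J$ of $G$ that is a tree when
directions are ignored, and every tail ends in $T_0$. Let $Y$ consist of $a$,
$b$, and the interior non-colliders. Consecutive members of $Y$ are linked or
have a common child on the walk. So $Y$ is connected in $M(\an{T})$, and
$Y\cap T=\{a,b\}$.

Define $L^1$ as follows. Nodes outside $J$ are $0$. Nodes of $J$ with no parent
in $J$ are free. Every other node is the sum of its parents in $J$. These
rules are acyclic and use only edges of $G$. So every solution on an ancestral
set extends to $V$, and $L^1$ is a network. Members of $Y$ that are joined by
an edge of the walk are equal. Each tail carries the sum of the two members of
$Y$ next to its collider. Hence the vectors of $L^1$ that vanish on $T_0$ are
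exactly $0$ and $\one_Y$.

Let $y$ be the member of $Y$ that precedes $b$. Remove from $J$ the edge
between $y$ and $b$, or else the collider between them together with its tail.
Keep $b$ as an isolated node. The same rules now define $L^2$.
\end{IEEEproof}

\subsection{Proof of Sufficiency in Theorem~\ref{thm:main}}
\label{app:suff}

\emph{(1) implies (3).} Let $W$ be ancestral and let $(A,B,C)$ be a cut of
$M(W)$. Each $\fa{i}$, $i\in W$, is complete, so it lies in $A\cup C$ or in
$B\cup C$. If two points of $U_W$ agree on $C$, their mixed point thus satisfies
every constraint in~\eqref{eq:net}.

\emph{(3) implies (2).} The set $F_S\cup\nd{S}$ is ancestral, and the neighbors
of $S$ in its moral graph are the inputs of $S$. So (L1) corresponds to a
d-separation. The three sets in (L2) have union $F_S$, and $\an{F_S}=\an{S}$.
So (L2) corresponds to a d-separation as well.

\emph{(2) implies (1) if $G$ is loop-decomposable.} We first show that, for
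each component $S$,
\begin{equation}
\label{eq:glue}
x_{\fa{i}}\in U_{\fa{i}}~~\forall\, i\in S\quad\Longrightarrow\quad
x_{F_S}\in U_{F_S}.
\end{equation}
Order the families of $S$ as in Lemma~\ref{lem:sep}. Suppose, by induction on
$l$, that some $y\in U_{F_S}$ agrees with $x$ on $B_l$. Choose $y'\in U_{F_S}$
that agrees with $x$ on $R_l$. Then $y$ and $y'$ agree on $C_l$, which is the
intersection of two families of $S$. Go through the connected components
$\Gamma$ of $M_S-C_l$ that meet $R_l$, and overwrite $y$ by $y'$ on
$F_S\cap\Gamma$ for each in turn. By (L2), the point stays in $U_{F_S}$. By
Lemma~\ref{lem:sep}, no such $\Gamma$ meets $B_l$. The resulting point agrees
with $x$ on $B_l\cup R_l$. This proves~\eqref{eq:glue}.

We now verify the condition of Lemma~\ref{lem:join} by induction on $|W|$. It
is trivial for $W=\emptyset$. Otherwise, choose a component $S\subset W$ with no
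child in $W'=W\setminus S$. Then $W'$ is ancestral, and
$I_S\subset W'\subset I_S\cup\nd{S}$. Let $x_{\fa{i}}\in U_{\fa{i}}$ for all
$i\in W$. We have $x_{W'}\in U_{W'}$ by induction, and $x_{F_S}\in U_{F_S}$
by~\eqref{eq:glue}. Property (L1) now gives $x_W\in U_W$.

\subsection{Proof of Necessity in Theorem~\ref{thm:main}}
\label{app:nec}

The main step is the following lemma. Its last sentence is used only for
Theorem~\ref{thm:prob}.

\begin{framed}
\begin{lemma}
\label{lem:counter}
Let $\Rs$ be a scope system of $S$ that is not decomposable. There are a set
$U\subset\{0,1\}^V$ with the global independence properties and a point
$z\notin U_{\an{S}}$ such that $z_{N_S}\in U_{N_S}$ and $z_R\in U_R$ for all
$R\in\Rs$. If the domains may be finite vector spaces over $\Ft$, then $U$ can
instead be chosen to be a linear space.
\end{lemma}
\end{framed}
\begin{IEEEproof}
Write $W=\an{S}$, $N=N_S$, and $M=M_S$. We look for a nonempty set
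$Q\subset S$ that is connected in $M$, linear spaces $K\subset L\subset\Ft^W$
that vanish on $Q$, and a vector $w\in L\setminus K$, such that:

\noindent (O1)~$L$ is Markov for $M$, and $L_N$ is a network on the subgraph of
$G$ induced by $N$;

\noindent (O2)~the support of each nonzero vector of $K$ is connected in $M$;

\noindent (O3)~a vector of $L$ is determined by its values at the neighbors of
$Q$ in $M$;

\noindent (O4)~on each member of $\Rs$ that meets $Q$, the vector $w$ agrees
with some vector of $K$.

Part (A) below builds $U$ from such data. Parts (B) and (C) find the data when
(D2) and (D1) fail, respectively.

\smallskip
\noindent\textbf{(A)}~\emph{Construction of $U$.} Let $(K_\lambda)$ be either
the pair $K_0=K$, $K_1=L$, or the collection of cosets of $K$ in $L$, indexed
by $\lambda\in L/K$. In both cases $K_0=K$, and the sets $K_\lambda$ have union
$L$. For $x\in L$, let $[\lambda,x]$ be the point with value $\lambda$ at every
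node of $Q$, value $x_v$ at each $v\in W\setminus Q$, and value $0$ outside
$W$. Put
\[
U=\{[\lambda,x]\mid x\in K_\lambda\}.
\]
The first choice makes $U$ binary, and the second makes it linear.

Each $K_\lambda$ is Markov for $M$. For $L$, this is (O1). For a coset of $K$,
let $(A,B,C)$ be a cut, and let $x,x'$ in the coset agree on $C$. By (O2), the
support of $x-x'$ lies in $A$ or in $B$. So the mixed point is $x$ or $x'$.

Next, $U_W$ is Markov for $M$. Let $(A,B,C)$ be a cut, and let $[\lambda,x]$
and $[\lambda',x']$ be points of $U$ that agree on $C$. Then $x$ and $x'$ agree
on $C$; let $y\in L$ be their mixed point. If $C$ meets $Q$, then
$\lambda=\lambda'$ and $y\in K_\lambda$, so $[\lambda,y]$ is the required point
of $U$. Otherwise the connected set $Q$ lies in $A$ or in $B$. As conditional
independence is symmetric, we may assume $Q\subset A$. The neighbors of $Q$
then lie in $A\cup C$, so $y=x$ by (O3). The required point is $[\lambda,x]$.

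Now let $W'$ be any ancestral set. If it meets $S$, then it contains $W$, and
$U_{W'}$ is $U_W$ with constant coordinates added. If not, then $U_{W'}$ is
$L_{W'\cap N}$ with constant coordinates added. The set $L_{W'\cap N}$ is Markov
for $M(W'\cap N)$, by (O1) and Appendix~\ref{app:suff}. In both cases $U_{W'}$
is Markov for $M(W')$. Thus $U$ has the global properties.

Let $z$ be the restriction of $[0,w]$ to $W$. It is not in $U_W$, since
$w\notin K$. Since $w\in K_\lambda$ for some $\lambda$, it agrees with a point
of $U$ on every set that misses $Q$, including $N$. By (O4), it also agrees
with a point of $U$ on each member of $\Rs$ that meets $Q$.

\smallskip
\noindent\textbf{(B)}~\emph{Suppose that (D2) fails for $a,b$.} Apply
Lemma~\ref{lem:wire} with $T=I_S$, and take
\[
Q=S,\quad L=L^2_W,\quad K=\{0,\one_Y\},\quad w=\one_{\{b\}}.
\]
Property (O1) holds because $L^2$ is a network on $G$, and (O2) holds because
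$Y$ is connected. The neighbors of $Q$ are the inputs. By
Lemma~\ref{lem:wire}, only the zero vector of $L$ vanishes on all of them, which
gives (O3). Finally, each $R\in\Rs$ misses $a$ or $b$. If it misses $b$, then
$w$ agrees with $0$ on $R$. If it misses $a$, then $w$ agrees with $\one_Y$ on
$R$, because $Y\cap F_S=\{a,b\}$. This gives (O4).

\smallskip
\noindent\textbf{(C)}~\emph{Suppose that (D1) fails.} Consider partitions $\pi$
of $F_S$ in which each input is a cell by itself, and each other cell is a
subset of $S$ that is connected in $M$. Call the latter cells \emph{inner}. Let
$\Rs/\pi$ be obtained by replacing each member of $\Rs$ by the set of cells
that it meets. Two cells are \emph{adjacent} if some member meets both, in
which case an edge of $M$ joins them. Since $\Rs$ includes the families of $S$,
the inner cells form a connected graph, and each input is adjacent to an inner
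cell.

For the partition into single nodes, $\Rs/\pi$ has no join tree. Choose $\pi$
with the fewest cells such that $\Rs/\pi$ has no join tree. Merging any two
adjacent inner cells then produces a collection that has a join tree.

We claim that there are an inner cell $Q$ and other cells $Z_1,\ldots,Z_m$, all
adjacent to $Q$, such that either

\noindent (i)~the $Z_l$ are pairwise adjacent, and no member meets all of
$Q,Z_1,\ldots,Z_m$; or

\noindent (ii)~$Z_1,\ldots,Z_m$ form a hole, in this order.

By Fact~\ref{fact:bfmy}, there is a set $\mathcal Z$ of cells that is a hole, or
that is complete and is contained in no member of $\Rs/\pi$. If there is only
one inner cell $Q$, it is adjacent to all other cells, and so it lies on no
hole. The cells of $\mathcal Z\setminus\{Q\}$ then prove the claim.

Suppose that there are at least two inner cells. Then $\mathcal Z$ contains an
inner cell $s$. Otherwise we could merge two adjacent inner cells without
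affecting $\mathcal Z$, contrary to the choice of $\pi$. If $\mathcal Z$ is
complete, (i) holds with $Q=s$. So let $\mathcal Z$ be a hole
$s,u_1,\ldots,u_n$, with $n\ge3$. Choose an inner cell $t$ adjacent to $s$, and
merge $s$ and $t$ into one cell $q$. The new collection has a join tree.

The cell $t$ is not on the hole. Indeed, suppose that $t=u_1$, the case $t=u_n$
being symmetric. If $n\ge4$, then $q,u_2,\ldots,u_n$ is a hole. If $n=3$, then
$q,u_2,u_3$ is a triangle, and a member meeting these three cells would give a
chord of $\mathcal Z$. Both cases contradict Fact~\ref{fact:bfmy}.

Thus $u_1,\ldots,u_n$ is a chordless path after the merge, and both its ends are
adjacent to $q$. As there is no hole, $q$ is adjacent to every $u_l$. By
Fact~\ref{fact:bfmy}, for each $l<n$ some member meets $q$, $u_l$, and
$u_{l+1}$. This member cannot meet $s$, because a hole contains no triangle. So
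it meets $t$. Hence, in $\pi$, the cell $t$ is adjacent to every cell of
$\mathcal Z$, and (ii) holds with $Q=t$. This proves the claim.

In case (i), put $r=m$ and $Y_l=Z_l$. In case (ii), put $r=3$, $Y_1=Z_1$,
$Y_2=Z_2$, and $Y_3=Z_3\cup\cdots\cup Z_m$. In both cases, the sets
$Y_1,\ldots,Y_r$ are connected in $M$, any two of them are joined by an edge of
$M$, and every member that meets $Q$ misses one of them.

Let $L$ consist of the vectors that are constant on each $Z_l$ and zero
elsewhere. Let $K$ consist of the indicators of unions of an even number of the
$Y_l$, and let $w=\one_{Y_1}$. Then $w\in L\setminus K$, and (O2) holds.

Let $(A,B,C)$ be a cut of $M$, and take two vectors of $L$ that agree on $C$.
Each $Z_l$ on which they differ is connected and misses $C$, so it lies in $A$
or in $B$. Their mixed point is therefore in $L$. Also, the cells that meet $N$
are single nodes, so $L_N$ is a product set and hence a network. This gives
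(O1). Each $Z_l$ contains a neighbor of $Q$, which gives (O3). Finally, $w$
agrees with $0$ on a member that misses $Y_1$, and with $\one_{Y_1\cup Y_l}$ on
a member that misses $Y_l$, $l\neq1$. This gives (O4).
\end{IEEEproof}

We now finish the proof of Theorem~\ref{thm:main}. Suppose that $G$ is not
loop-decomposable, and apply Lemma~\ref{lem:counter} to the families of a
component $S$ that violates the definition. The family of each node of
$\an{S}$ is a member of $\Rs$ or a subset of $N_S$. By Lemma~\ref{lem:join}, the
point $z$ shows that the binary set $U$ is not a network, although it has the
global properties.

It remains to show that (c) fails. For this, it suffices to prove that a
statement $X_A\ind X_B\mid X_C$ that holds in every network corresponds to a
d-separation, since $U$ satisfies all of those. Suppose that $C$ does not
d-separate $A$ and $B$, and let $T=A\cup B\cup C$. A shortest path from $A$ to
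$B$ in $M(\an{T})-C$ has no interior node in $T$. Apply Lemma~\ref{lem:wire} to
its ends $a\in A$ and $b\in B$. The points $\one_Y$ and $0$ of the network
$L^1$ agree on $C$. Their mixed point vanishes on $T_0$ and has $x_a\ne x_b$, so
it extends to no point of $L^1$. Thus the statement fails in $L^1$.

\subsection{Proof of Theorem~\ref{thm:wp}}
\label{app:wp}

\emph{(a) implies (b).} In an ancestrally well-posed system, the solution on an
ancestral set is the restriction of the full solution. So the generated set
satisfies~\eqref{eq:net} with $P_i(y)=\{f_i(y)\mid f_i\in\Phi_i\}$, and it has
the global properties. Conversely, let $U$ have the global properties on $G$,
and hence on $G'$. By Theorem~\ref{thm:main}, it is a network on the DAG $G'$,
and its maps $P_i$ can be taken to have no empty values. Let $\Phi_i$ consist of
all functions $f_i$ with $f_i(y)\in P_i(y)$ for all $y$. This system generates
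$U$. It is ancestrally well-posed because it uses only the edges of $G'$.

\emph{(b) implies (c).} Networks have the global properties, by
Theorem~\ref{thm:main}.

\emph{(c) implies (a).} We construct $G'$ in three steps.

\smallskip
\noindent\textbf{(A)}~\emph{If $i\in S$ and $j\neq i$ lie in a common family of
the component $S$, then they are linked.} Suppose not. The set
$U=\{0,\one_{\{i,j\}}\}$ is a network by Lemma~\ref{lem:join}, because an
ancestral set that contains $i$ contains all of $S$. Take a well-posed system
that generates it. The parents of $i$ and of $j$ vanish on $U$. So there are
$g_i\in\Phi_i$ and $f_j\in\Phi_j$ with $g_i(0)=1$ and $f_j(0)=0$. The solution
for a choice that includes both functions lies in $U$, and so it has $x_i=1$ and
$x_j=0$. This is impossible.

It follows that each input $a$ of $S$ is a parent of every node of $S$. Indeed,
if $a\to v$ and $u\to v$ with $u,v\in S$, then $a$ and $u$ are linked. As
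$a\notin S$, the edge is $a\to u$. Now use the strong connectivity of $S$.

\smallskip
\noindent\textbf{(B)}~\emph{Choice of the edges.} Fix a component $S$, and call
a subset of $S$ \emph{stable} if it contains no linked pair. The indicators of
the stable sets form a network, because each linked pair in $S$ lies in a
family of $S$. Take a well-posed system that generates this network. Let $f$ be
a choice with solution $0$. For each $v\in S$, the point $\one_{\{v\}}$ is
generated, so some $g_v\in\Phi_v$ has $g_v(0)=1$.

For $J\subset S$, consider the choice that uses $g_v$ at each $v\in J$ and $f_v$
elsewhere. Write its solution as $\one_{\kappa(J)}$, where $\kappa(J)$ is
stable. The parents of a node of $\kappa(J)$ all have value $0$, and
$f_v(0)=0$, so $\kappa(J)\subset J$. Since $g_v(0)=1$, every node of
$J\setminus\kappa(J)$ has a parent in $\kappa(J)$. In particular,
\begin{equation}
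\label{eq:stable}
\kappa(J)=J\quad\text{for every stable }J.
\end{equation}
If $J$ is nonempty and its nodes are pairwise linked, then $\kappa(J)$ is a
single node.

For linked $u,v\in S$, \emph{keep} the edge $u\to v$ if
$\kappa(\{u,v\})=\{u\}$. By the above, this is an edge of $G$, and exactly one
edge is kept for each linked pair. Suppose that the kept edges contain a
directed cycle, and let $Z$ be a shortest one. It has at least three nodes, and
only its consecutive nodes are linked.

Suppose that $|Z|=3$. Let $\kappa(Z)=\{v\}$, and let $u$ precede $v$ on the
cycle. The point $\one_{\{v\}}$ satisfies the equations given by $g_u$ and
$g_v$. By~\eqref{eq:stable}, it also satisfies those given by $f_i$ for
$i\neq v$. Hence $\kappa(\{u,v\})=\{v\}$, although $u\to v$ was kept.

Suppose that $|Z|\ge4$. The two neighbors of a node on $Z$ are not linked, so by
(A) they are not both its parents. Thus the only parent in $Z$ of a node of $Z$
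is its predecessor. It follows that $\kappa(Z)$ consists of every second node
of $Z$, and that $J=Z\setminus\kappa(Z)$ is also stable. By~\eqref{eq:stable},
$\one_J$ satisfies the equations given by $g_v$ for $v\in J$ and by $f_v$ for
$v\notin Z$. Let $v\in Z\setminus J$, with predecessor $u\in J$. The points
$\one_J$ and $\one_{\{u\}}$ agree on $\pa{v}$, and $g_v$ vanishes there because
$\kappa(\{u,v\})=\{u\}$. So $\one_J$ is a second solution for the choice defined
by $Z$, contrary to well-posedness.

Hence the kept edges contain no directed cycle. Let $G'$ consist of the kept
edges of all components and of all edges between different components. It is
acyclic, and it has the same linked pairs as $G$.

\smallskip
\noindent\textbf{(C)}~\emph{The d-separations agree.} Every d-separation of $G$
holds in its subgraph $G'$. Conversely, suppose that $C$ does not d-separate $A$
and $B$ in $G$. Let $W$ and $W'$ be the smallest ancestral sets containing
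$A\cup B\cup C$ in $G$ and in $G'$, respectively. If a component $S$ contains a
node of $W'$, then by (A) all inputs of $S$ are parents of that node in $G'$,
and so they lie in $W'$. Thus the union of the components that meet $W'$ is
ancestral in $G$, and it equals $W$. By (A), each edge of $M(W)$ joins two
linked nodes or two inputs of one such component.

Take a shortest path from $A$ to $B$ in $M(W)-C$, and suppose that it leaves
$W'$. Among its nodes outside $W'$, let $v$ be last in a topological order of
$G'$. Then $v$ is an interior node and is not an input of a component in $W$. So
it is linked to both of its neighbors on the path. Neither neighbor is a child
of $v$ in $G'$, since such a child would be later than $v$ and outside $W'$.
Both are therefore parents of $v$, and they are adjacent in $M(W)$. This
contradicts the choice of a shortest path.

The path thus lies in $W'$, and all its edges belong to the moral graph of $W'$
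formed in $G'$. Hence $C$ does not d-separate $A$ and $B$ in $G'$.

\subsection{Proof of Theorem~\ref{thm:prob}}
\label{app:prob}

Let $p$ be globally Markov, let $W$ be ancestral, and let $S\subset W$ be a
component with no child in $W\setminus S$. The d-separation in (L1) gives
\begin{equation}
\label{eq:chain}
p(x_W)=p(x_{W\setminus S})\,p(x_S\mid x_{I_S}).
\end{equation}
Here and below, a ratio with denominator $0$ is taken to be $0$.

\smallskip
\emph{Parts (a) and (b).} Let $\Rs_S$ consist of the families of $S$ in part
(a), and of all subsets of $F_S$ that are complete in $M_S$ in part (b).

Suppose that every $\Rs_S$ is decomposable, and let $p$ be globally Markov. The
marginal on $\an{S}$ is Markov for $M_S$, so Lemma~\ref{lem:sep} gives
\[
p(x_{F_S})=\prod_{l=1}^{k}p(x_{R_l\setminus C_l}\mid x_{C_l}),
\]
with $C_1=\emptyset$. The graph $M(N_S)$ is a subgraph of $M_S$, and
$F_S\cap N_S=I_S$. So the separations of Lemma~\ref{lem:sep} also hold in
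$M(N_S)$ after all sets are intersected with $I_S$. Hence the same formula holds
for $p(x_{I_S})$, with all sets intersected with $I_S$. Dividing the two formulas
factor by factor, we obtain functions $h_R\ge0$ with
\[
p(x_S\mid x_{I_S})=\prod_{R\in\Rs_S}h_R(x_R)
\quad\text{whenever } p(x_{I_S})>0 .
\]
If $p(x_{I_S})=0$, then $p(x_{W\setminus S})=0$. So this product can always be
substituted in~\eqref{eq:chain}, and induction on $|W|$ gives the required
factorization.

Suppose instead that some $\Rs_S$ is not decomposable. Let $p$ be uniform on the
linear space $U$ of Lemma~\ref{lem:counter}. All marginals and conditionals of
$p$ are uniform on their supports, and the uniform distribution on a product
set is a product distribution. So $p$ is globally Markov. In the factorization
of $p(x_{\an{S}})$ under consideration, each factor would be a function on a
subset of $N_S$ or on a member of $\Rs_S$. On each such set, $z$ agrees with a
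point of positive probability. Every factor would thus be positive at $z$,
although $p(z)=0$.

\smallskip
\emph{Part (c).} The Hammersley--Clifford theorem states that a strictly
positive distribution that is Markov for an undirected graph is a product of
positive functions on its complete sets~\cite[Theorem~3.9]{lauritzen}. Let $p$
be strictly positive and globally Markov, and apply this theorem to the
numerator and the denominator of
\[
p(x_S\mid x_{I_S})=p(x_{\an{S}})/p(x_{N_S}).
\]
After fixing the variables outside $F_S$, we see that $p(x_S\mid x_{I_S})$ is a
product of functions on subsets of $F_S$ that are complete in $M_S$. Under the
stated condition, each of these lies in the family of a node of $\an{S}$. Now
apply~\eqref{eq:chain} repeatedly.

Conversely, let $Q\subset F_S$ be complete in $M_S$ and lie in no such family.
Then $|Q|\ge3$. Take binary variables. Let those outside $S$ be independent and
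uniform, and let
\[
p(x_S\mid x_{V\setminus S})=h(x_{S\cup Q})/Z(x_{Q\setminus S}),
\]
where $h$ is a product of positive functions on complete sets of $M_S$, chosen
below, and $Z=\sum_{x_S}h$. The marginal on an ancestral set is uniform if the
set misses $S$, and it is proportional to $h/Z$ otherwise. So $p$ factorizes
over complete sets, and it is globally Markov.

For a function $\varphi$, let
$\Delta\varphi=\sum_{A\subset Q}(-1)^{|A|}\varphi(\one_A)$. This vanishes if
$\varphi$ does not depend on some variable of $Q$. A factorization over families
would therefore give $\Delta\log(h/Z)=0$. We choose $h$ so that this fails.

If $Q$ meets $S$, let $h=2$ when $\sum_{q\in Q}x_q$ is even, and $h=1$
otherwise. Then $Z$ is constant and $\Delta\log h\neq0$.

If $Q\subset I_S$, choose a child $s(q)\in S$ of each $q\in Q$, and let
\[
h=\prod_{\substack{(i,j)\in E\\ i,j\in S}}\epsilon^{|x_i-x_j|}
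\;\prod_{q\in Q}\epsilon^{\,x_qx_{s(q)}} .
\]
Each factor involves at most one variable of $Q$, so $\Delta\log h=0$. Since $S$
is connected, as $\epsilon\to0$ the function $Z$ tends to $2$ at $x_Q=0$ and to
$1$ elsewhere. Thus $\Delta\log Z\to\log2$, and any sufficiently small
$\epsilon>0$ gives the required distribution.

\end{document}
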